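# RIDGE COMPLEXITY OF OPTIMAL SHRINKAGE FOR HIGH-DIMENSIONAL INVERSE COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

In this paper we find how many regularized inversions of the sample covariance matrix are needed to approach the risk of the best shrinkage estimator of $\Sigma^{-1}$. The dimension tends to infinity first, with the number of inversions fixed.

For $n=1,2,\ldots$, let $C$ be the covariance matrix of a sample of size $N$ from an $n$-dimensional population. The following conditions are assumed in every statement.

A. The population is $\mathbf N(0,\Sigma)$, and the eigenvalues of $\Sigma$ belong to a fixed segment $[c_1,c_2]$, $0<c_1<c_2$.

B. $n/N\to y\in(0,1)$.

C. The empirical distributions of the eigenvalues of $\Sigma$ converge weakly to $F_0$.

Let $F$ be the limit spectral distribution of $C$, and put $g(z)=\int(z-u)^{-1}dF(u)$. For $\Gamma$ continuous on $(0,\infty)$, the loss $n^{-1}\mathrm{tr}\,(\Sigma^{-1}-\Gamma(C))^2$ tends to $R^{\rm opt}+D(\Gamma)$, where

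$$D(\Gamma)=\int(\Gamma-\Gamma^{\rm opt})^2dF,\qquad \Gamma^{\rm opt}(u)=\frac{1-y}{u}+2y\,\mathrm{Re}\,g(u+i0),\tag{1}$$

and $R^{\rm opt}=\int s^{-2}dF_0-\int(\Gamma^{\rm opt})^2dF$. See Serdobolskii [1, Chapter V] and Ledoit and Péché [2]. We call $D(\Gamma)$ the excess risk.

Serdobolskii reaches (1) through mixtures of the ridge inverses $(I+tC)^{-1}$, $t\ge0$. In his solvable model one term is already optimal, whereas his general estimator has complex poles near all $n$ eigenvalues of $C$. Between these extremes lie the real-valued sums

$$\Gamma(C)=\sum_{j=1}^k\alpha_j(I+t_jC)^{-1},\qquad \alpha_j,t_j\in\mathbb C.\tag{2}$$

Let $D_k(F_0)$ be the infimum of $D(P/Q)$ over real polynomials $P,Q$ of degree at most $k$. Let $D_k$ be its supremum over all $F_0$ on $[c_1,c_2]$. We prove that there are three regimes.

| Range of the spectrum | Order of $D_k$ |
|---|---|
| $c_2/c_1<1+\sqrt y$ | $\exp(-\Theta(k))$ |
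| $c_2/c_1=1+\sqrt y$ | $\exp(-\Theta(\sqrt k))$ |
| $c_2/c_1>1+\sqrt y$ | $\Theta(k^{-3})$ |

The boundary is the threshold at which a population eigenvalue can separate from the sample bulk [3]. The three lower bounds extend to all adaptive randomized procedures that estimate $\Sigma^{-1}\mathbf g$, for a random direction $\mathbf g$, by solving $k$ shifted linear systems in $C$. The order $k^{-3}$ is attained by such a procedure without knowledge of $F_0$. Our upper bounds in the first two regimes use parameters chosen from $F_0$.

The closest earlier work concerns polynomial shrinkage. Bodnar, Derumigny and Parolya [4] prove that polynomial estimators of slowly increasing order converge to the nonlinear oracles. Semerjian [5] shows convergence in the degree for additive noise. In regression, Lu, Goodhill and Hu [6] obtain geometric convergence assuming that the oracle is analytic, and Lecoiu, Mukherjee and Sur [7] find a rational oracle for spiked covariance. Lower bounds for solving linear systems by matrix–vector products are given in [8]. These results concern neither free poles over arbitrary spectra nor lower bounds for procedures that are allowed to invert.

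Below, $c$ and $K$ denote positive constants depending only on $y,c_1,c_2$. The same holds for the constants in $\lesssim$, $\asymp$ and $O(\cdot)$.

## Ridge Estimators with Complex Parameters

**Remark 1.** A sum (2) is a rational function of degree at most $k$. Conversely, if $P/Q\in L^2(F)$ has degree at most $k$, then $PQ/(Q^2+\varepsilon)\to P/Q$ in $L^2(F)$ as $\varepsilon\to+0$. After a small perturbation of its denominator, this function has no real poles and splits into $2k+1$ terms of the form (2). Thus the table also describes the sums (2).

Put $d\nu(s)=ys^2dF_0(s)$ and define

$$H(w)=w+y\int s\,dF_0(s)+\int\frac{d\nu(s)}{w-s},\qquad J(w)=\int\frac{d\nu(s)}{|w-s|^2}.$$

Then $\mathrm{Im}\,H(w)=(1-J(w))\,\mathrm{Im}\,w$. Let

$$\Omega=\{w:\mathrm{Im}\,w>0,\ J(w)<1\},\qquad U=[c_1(1-\sqrt y)^2,\ c_2(1+\sqrt y)^2].$$

We collect the known facts in one lemma. Its statements are taken from [9], [10] and [2], respectively.

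**LEMMA 1.**

1/. *We have $\Omega=\{a+ib:b>v(a)\}$ for a continuous $v\ge0$. The inequality $J\le1$ holds on $\overline\Omega$, with equality at nonreal boundary points. The function $H$ is conformal in $\Omega$ and maps $\overline\Omega$ homeomorphically onto the closed upper half-plane. Denote its inverse by $\omega$.*

2/. *Almost surely, the empirical spectral distribution of $C$ converges to $F$, and the eigenvalues of $C$ eventually lie in any given neighbourhood of $U$. Moreover, $1/\omega(z)=(1-y)/z+yg(z)$.*

3/. *Almost surely, $n^{-1}\mathrm{tr}\,\Sigma^{-1}\psi(C)\to\int\psi\,\Gamma^{\rm opt}dF$ for every bounded continuous $\psi$.*

The Cauchy–Schwarz inequality and $J\le1$ give $|\omega(z)-z|\lesssim1$ and $|z/\omega(z)-1|\le\sqrt y$. Hence $|\omega(z)|\asymp|z|$. Writing $f(u)=\mathrm{Re}\,(1/\omega(u))$, we have on $U$

$$\Gamma^{\rm opt}(u)=2f(u)-\frac{1-y}{u},\qquad F'(u)=\frac{\mathrm{Im}\,\omega(u)}{\pi y|\omega(u)|^2}\asymp\mathrm{Im}\,\omega(u).\tag{3}$$

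Define $q^*(x)=\sup\{|\omega'(x'+ih)|:h>0,\ |x'-x|\le h\}$.

**LEMMA 2.** *Uniformly in $F_0$, we have $\int_Uq^*(x)\,dx\lesssim1$.*

*Proof.* The function $(a,r)\mapsto\int(r-2as+s^2)^{-1}d\nu(s)$ is convex on the set $r>a^2$. It is less than 1 exactly when $r>a^2+v(a)^2$. Therefore $a^2+v(a)^2$ is convex. This says that $\Omega$ is hyperbolically convex. Length bounds for such domains go back to Brown Flinn [11], and we derive the one we need.

Where $v>0$, the function $v$ is smooth. With $W=(1+v'^2)^{1/2}$, convexity gives $vv''\ge-W^2$, so

$$(vv'/W)'=v'^2/W+vv''/W^3\ge W-2.$$

The function $vv'/W$ tends to zero at both ends of each component of $\{v>0\}$. Thus the arc over each component is at most twice as long as the component.

It follows that $\omega$ has variation $O(1)$ on any fixed segment. For large $|x|$ we have $\omega'(x)-1=O(x^{-2})$. So $\omega(x)-x$ has variation $O(1)$ on $\mathbb R$. The bounded function $\omega(z)-z$ is the Poisson integral of its boundary values, whence

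$$\sup_{h>0}\int|\omega'(x+ih)-1|\,dx\lesssim1.$$

The nontangential maximal function of an $H^1$ function has integral at most a constant times the $H^1$ norm [12, Chapter II]. This proves the lemma. □

For $w=a+ib\in\overline\Omega$ with $b>0$, put

$$\varphi=\int\frac{d\nu(s)}{|w-s|^4},\qquad\sigma=\int\frac{(a-s)\,d\nu(s)}{|w-s|^4}.$$

Direct calculation gives

$$H'(w)=1-J(w)+2b^2\varphi+2ib\sigma.\tag{4}$$

**LEMMA 3.** *Let $h=\mathrm{Im}\,z\ge0$, $w=\omega(z)$, $b=\mathrm{Im}\,w>0$ and $q=1/H'(w)$.*

1/. *The function $\omega$ continues analytically to the disc $|\zeta-z|<b/(112|q|)$, and there*

$$|\omega(\zeta)-w|\le2|q||\zeta-z|,\qquad|\omega(\zeta)-w-q(\zeta-z)|\lesssim|q|^2|\zeta-z|^2/b.$$

2/. *If $h>0$, then $h|q|\le b$, and $|\omega(x)-w|\le2b|x-z|/h$ for all real $x$.*

*Proof.* The difference between $(w-s)^{-3}$ and $(a-s)|w-s|^{-4}$ has modulus at most $3b|w-s|^{-4}$. By (4),

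$$|H''(w)|\le2|\sigma|+6b\varphi\le4|H'(w)|/b.$$

Within distance $b/2$ of $w$ we have $|H'''|\le96\varphi\le48|H'(w)|/b^2$, and hence $|H''|\le28|H'(w)|/b$. Thus $|H'-H'(w)|\le|H'(w)|/2$ in the disc of radius $b/56$ about $w$. The function $H$ is univalent in that disc, and its image covers the disc in statement 1. The local inverse agrees with $\omega$ near $z$ and therefore continues it. Taylor's formula gives the two estimates.

Next, $h=b(1-J(w))\le b|H'(w)|$. Finally,

$$x-z=(\omega(x)-w)\Big(1-\int\frac{d\nu(s)}{(\omega(x)-s)(w-s)}\Big),$$

and the last factor has modulus at least $1-\sqrt{J(w)}\ge h/(2b)$. □

## The Cubic Rate

For a segment $\Delta\subset U$, let $z_\Delta$ be its midpoint plus $i|\Delta|$. Define

$$\rho_\Delta(u)=\frac{|u-z_\Delta|}{|\Delta|},\qquad \ell_\Delta(u)=\mathrm{Re}\Big[\frac1{\omega(z_\Delta)}-\frac{\omega'(z_\Delta)}{\omega(z_\Delta)^2}(u-z_\Delta)\Big].$$

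Fix $0<\delta\le1$. Starting from $U$, bisect a segment if $|\Delta||\omega'(z_\Delta)|>2\delta$, and keep it if this quantity is at most $\delta/2$. In between, either decision is allowed. Summing over the final segments, put

$$\Gamma_\delta(u)=2\,\frac{\sum_\Delta\rho_\Delta(u)^{-10}\ell_\Delta(u)}{\sum_\Delta\rho_\Delta(u)^{-10}}-\frac{1-y}{u}.\tag{5}$$

Counting bisections by a maximal function is a standard device [13], and weights of this kind are due to Shepard [14]. The exponent 3 comes from Lemma 3, which makes the density $F'$ small wherever $f$ is far from linear.

**THEOREM 1.** *For every $F_0$, the bisection ends with $m\lesssim1/\delta$ segments. The function $\Gamma_\delta$ is rational of degree at most $10m$, has no positive poles, and satisfies $D(\Gamma_\delta)\lesssim\delta^3$. Consequently $D_k\lesssim k^{-3}$.*

*Proof.* If $\Delta$ is a half of a bisected segment $\Delta'$, then

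$$\int_\Delta q^*dx\ge|\Delta||\omega'(z_{\Delta'})|>\delta/4.$$

By Lemma 2 there are $O(1/\delta)$ segments at every stage, so the process stops. The claims on the degree and the poles follow by clearing denominators.

Take a final segment and write $z=z_\Delta$, $h=|\Delta|$, $\rho=\rho_\Delta(u)\ge1$, with $b,q$ as in Lemma 3. We claim that for $u\in U$

$$|f(u)-\ell_\Delta(u)|\lesssim\rho^3(h|q|)^2/b,\qquad F'(u)\lesssim b\rho.\tag{6}$$

The second bound follows from (3) and statement 2 of Lemma 3. If $|u-z|<b/(112|q|)$, the first follows from statement 1, since $|\omega|\asymp1$ and $b\lesssim1$. Otherwise $b\lesssim h|q|\rho$, and statement 2 bounds the left side by $Kb\rho\lesssim\rho(h|q|\rho)^2/b$.

The denominator in (5) is at least $(4/5)^5$ on $U$. Jensen's inequality and (6) give

$$D(\Gamma_\delta)\lesssim\sum_\Delta\frac{(h|q|)^4}{b}\int_{F'>0}\rho_\Delta^{-3}\,du.\tag{7}$$

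Here $h|q|\le\min(b,2\delta)$, and the integral is $O(|\Delta|)$. So the sum is $O(\delta^3)$. Take $\delta=K/k$ for large $k$, and use $\Gamma=0$ for the remaining $k$. □

**Remark 2.** For each fixed $F_0$ we even have $D_k(F_0)=o(k^{-3})$. Indeed, (6) gives $h|q|/b\lesssim\rho_\Delta(u)\min(1,\delta/F'(u))$. Hence (7) is at most

$$K\delta^3\int_{F'>0}\min(1,\delta/F')\sum_\Delta\rho_\Delta^{-2}\,du.$$

For $\psi\ge0$ we have $\int\psi\rho_\Delta^{-2}\lesssim\int_\Delta M\psi$, where $M$ is the Hardy–Littlewood operator. By duality, $\sum\rho_\Delta^{-2}$ is bounded in $L^2$. The integral therefore tends to zero by the Cauchy–Schwarz inequality and dominated convergence.

The exponent, however, cannot be raised even for a fixed spectrum.

**THEOREM 2.** *Let $c_2/c_1>1+\sqrt y$. Then $D_k\gtrsim k^{-3}$. There is also a single $F_0$ for which $D_k(F_0)\gtrsim k^{-3}\log^{-8}(k+2)$ for all $k\ge1$.*

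*Proof.* We create many small separated components of $F$. The slope of $f$ on each component will be about half of its slope between components.

Put $\mu=1-yc_1^2/(c_2-c_1)^2\in(0,1)$. Let $\kappa$ be a small constant; the constants in $O(\cdot)$ in this proof do not depend on it. Take a finite or infinite sequence $d_1\ge d_2\ge\dots>0$ such that

$$\sum d_j\le\kappa^2,\qquad d_i\le8d_j\quad\text{for }i\le j\le2i.$$

Put $s_1=c_2-\kappa^2$ and $s_{j+1}=s_j+d_j$. Choose $F_0$ so that $\nu\{s_j\}=m_j=\kappa^2d_j^2$, and place the rest of $F_0$, of mass $1-O(\kappa^6)$, at $c_1$.

We have $s_i-s_j\ge(i-j)d_i$ for $i>j$, and $s_j-s_i\ge\min(i,j-i)d_i/8$ for $i<j$. Therefore

$$\sum_{i\ne j}\frac{m_i}{(s_i-s_j)^2}=O(\kappa^2).\tag{8}$$

Let $H_j(w)=H(w)-m_j/(w-s_j)$ and $x_j=H_j(s_j)$. By (8), in the disc $|w-s_j|\le d_j/2$,

$$H_j'(w)=\mu+O(\kappa^2),\qquad J(w)=\frac{m_j}{|w-s_j|^2}+1-\mu+O(\kappa^2).$$

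Thus $J<1$ on the boundary of the disc, while $J(a)\ge4$ for real $a$ with $|a-s_j|\le\kappa d_j/2$. For such $a$, the point $w=a+iv(a)$ lies in the disc and satisfies $m_j/|w-s_j|^2=\mu+O(\kappa^2)$. Hence $|w-s_j|=O(\kappa d_j)$, $v(a)\ge\kappa d_j/2$, and

$$H(w)=\mathrm{Re}\,H(w)=x_j+2\mu(a-s_j)+O(\kappa^3d_j),$$

$$\mathrm{Re}\,\frac1w=\frac1{s_j}-\frac{a-s_j}{c_2^2}+O(\kappa^3d_j).$$

As $a$ varies, $H(w)$ covers the segment $E_j=\{u:|u-x_j|\le\mu\kappa d_j/2\}$. With $A=1/(\mu c_2^2)$, we obtain on $E_j$

$$F'(u)\gtrsim\kappa d_j,\qquad f(u)=\frac1{s_j}-\frac A2(u-x_j)+O(\kappa^3d_j).\tag{9}$$

Now remove both poles $s_j,s_{j+1}$ from $H$. By (8), the remaining function has derivative $\mu+O(\kappa^2)$ on $[s_j,s_{j+1}]$. The removed poles contribute $(m_j+m_{j+1})/d_j$ to $x_{j+1}-x_j$. So

$$x_{j+1}-x_j=d_j(\mu+O(\kappa^2)).$$

Choose one point in each of the two outer thirds of $E_j$ and of $E_{j+1}$. By (9), the three consecutive chords of $f$ through these four points have slopes

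$$-A/2+O(\kappa),\qquad-A+O(\kappa),\qquad-A/2+O(\kappa).$$

The same is true of any function within $\kappa^3d_j$ of $f$ at these points. Fix $\kappa$ so small that this triple cannot be monotone. If $r$ is convex or concave on the convex hull of $E_j\cup E_{j+1}$, then $|r-f|>\kappa^3d_j$ throughout one of the four thirds. That third contributes at least $cd_j^4$ to $\int(r-f)^2dF$.

Let $\Gamma$ have degree at most $k$, and put $r=(\Gamma+(1-y)/u)/2$. The function $r$ has at most $k+1$ poles. Its second derivative vanishes identically or has at most $3k+1$ zeros. So $r$ is convex or concave on at least $k$ of the $7k$ disjoint hulls of $E_{2i-1}\cup E_{2i}$, $i\le7k$. By (3),

$$D_k(F_0)\gtrsim k\,d_{14k}^4.$$

The choice $d_j=\kappa^2/(14k)$, $j\le14k$, gives the first assertion. The choice $d_j=c/(j\log^2(j+2))$ gives the second. □

## Populations with a Narrow Spectrum

Suppose now that $c_2/c_1\le1+\sqrt y$. The open set

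$$G=\{w:|w-s|<\sqrt y\,s\ \text{ for all }s\in[c_1,c_2]\}$$

contains $[c_1,c_2)$, and it also contains $c_2$ if the inequality is strict. We have $J>1$ on $G$, and $J$ is monotone on each real half-line outside $[c_1,c_2]$. Consequently $\{F'>0\}$ is a single interval $(e_1,e_2)$.

**LEMMA 4.** *Let $c_2/c_1\le1+\sqrt y$. The following continuations and their bounds are uniform in $F_0$.*

1/. *For some $\theta\in(0,\pi/2)$, the function $f$ has a bounded analytic continuation to the region $|\arg X|\le\theta$, where $X=(u-e_1)/(e_2-u)$.*

2/. *If $c_2/c_1<1+\sqrt y$, it has a bounded analytic continuation to a neighbourhood of $[e_1,e_2]$ of fixed radius.*

*Proof.* We first show that, for some constant $\varepsilon_0>0$,

$$|\sigma|\asymp1,\quad b\varphi\lesssim1\qquad\text{whenever }w=a+ib\in\partial\Omega,\ 0<b\le\varepsilon_0.\tag{10}$$

If $w$ is at a fixed distance from $[c_1,c_2]$ and $\varepsilon_0$ is small, then $a-s$ has constant sign and is bounded away from zero, so (10) holds. Since $w\notin G$, it remains to treat the case where $c_2=c_1(1+\sqrt y)$ and $t=|w-c_2|$ is below a small constant.

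Put $\psi(s)=ys^2/|w-s|^2$ and $c_*=(c_1+c_2)/2$. Since $|w-s|\le c_2-s+t$, we have $\psi\ge1-O(t)$ on $[c_1,c_2]$ and $\psi\ge2$ on $[c_*,c_2]$. From $\int\psi\,dF_0=1$ we obtain

$$\int_{s\ge c_*}\psi\,dF_0=O(t).$$

Some $s<c_*$ has $\psi(s)\le1$, and for this $s$ we have $|w-s|\ge\sqrt y\,s\ge c_2-s$. Squaring gives $a-c_2\ge-Kt^2$. In particular, $w$ is at distance at least $t/2$ from $[c_1,c_2]$.

The range $s\ge c_*$ therefore contributes $O(1)$ to $\int|w-s|^{-3}d\nu$ and at least $-Kt$ to $\sigma$. The range $s<c_*$ contributes positive quantities of order one to both. This proves (10).

On the boundary, (4) reads $H'=2b(b\varphi+i\sigma)$. By (10) and $\varphi\gtrsim1$, we have $\sigma^2+b^2\varphi^2\gtrsim1$ at all nonreal boundary points, so $|H'|\gtrsim b$. For $b=\mathrm{Im}\,\omega(u)$,

$$\frac{d(b^2)}{du}=-\frac{\sigma}{\sigma^2+b^2\varphi^2}.$$

This is bounded away from zero while $b\le\varepsilon_0$. Moving in the direction of decreasing $b$, we find $b^2\gtrsim\min(u-e_1,e_2-u)$. The same bound is trivial for $b>\varepsilon_0$.

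By Lemma 3, the function $1/\omega$ continues boundedly to the disc of radius $c\min(u-e_1,e_2-u)$ about $u$. By reflection, so does $f$. These continuations agree on overlaps, and the discs cover the region in statement 1.

Under the strict inequality, $\partial\Omega$ stays at a fixed distance from $[c_1,c_2]$. As a function of $(a,b^2)$, the pair $(J,\mathrm{Re}\,H)$ then extends holomorphically and boundedly to a polydisc of fixed radius about each point of the arc $\omega([e_1,e_2])$. Its Jacobian on this arc is $2(\sigma^2+b^2\varphi^2)\gtrsim1$, the end points included. The inverse function theorem continues $a(u)$ and $b^2(u)$ to discs of fixed radius, and hence also $f=a/(a^2+b^2)$. □

**THEOREM 3.** *If $c_2/c_1<1+\sqrt y$, then $D_k\lesssim e^{-ck}$. If $c_2/c_1=1+\sqrt y$, then $D_k\lesssim e^{-c\sqrt k}$.*

*Proof.* The first assertion follows from statement 2 of Lemma 4 by truncating the Chebyshev series of $f$.

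For the second we use Newman's geometric nodes [15]. Regard $f$ as a function of $X$. For positive integers $m,\lambda$, put

$$B(X)=\prod_{|j|\le2\lambda m^2}\frac{X-e^{j/m}}{X+e^{j/m}},$$

and define $r$ for $X>0$ by

$$f(X)-r(X)=\frac{B(X)}{2\pi i}\int\frac{f(\zeta)}{B(\zeta)}\,\frac{X+1}{(\zeta+1)(\zeta-X)}\,d\zeta.\tag{11}$$

The integral runs over the boundary of the sector $|\arg\zeta|<\theta$. By the residue theorem, $r$ is a real rational function of degree at most $4\lambda m^2+1$.

Let

$$L_\theta=\frac12\int_{-\infty}^\infty\log\frac{\cosh t+\cos\theta}{\cosh t-\cos\theta}\,dt.$$

Then $L_\theta<L_0<\infty$. The integrand is even and decreases in $|t|$, and $-m^{-1}\log|B|$ on a ray is a truncated Riemann sum of the corresponding integral. Hence $|B(\zeta)|\gtrsim e^{-mL_\theta}$ on the contour, and $|B(X)|\le e^{-m(L_0-o(1))}$ for $|\log X|\le\lambda m$. Also $|B(X)|\le1$ for all $X>0$. From (11),

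$$|f(X)-r(X)|\lesssim(1+|\log X|)\,|B(X)|\,e^{mL_\theta}.$$

Since $F'$ is bounded, the variable $t=\log X$ has density $O(e^{-|t|})$ under $F$. Fixing $\lambda>2L_0$, we get

$$\int(f-r)^2dF\lesssim e^{-2m(L_0-L_\theta-o(1))}+m^2e^{(2L_\theta-\lambda)m}\lesssim e^{-cm}.$$

Take $m\asymp\sqrt k$ and apply (3). □

**THEOREM 4.** *If $c_2/c_1<1+\sqrt y$, then $D_k\ge e^{-Kk}$. If $c_2/c_1=1+\sqrt y$, then $D_k\ge e^{-K\sqrt k}$.*

*Proof.* We construct two spectra whose optimal functions differ by a rapidly oscillating function.

Suppose $F'(u)>0$, and let $A_j=y\int s^j|\omega(u)-s|^{-2}dF_0(s)$. Then $A_2=1$. The imaginary part of $u/\omega=1+y\int s(\omega-s)^{-1}dF_0$ gives $A_1=u/|\omega|^2$. Also $|\omega|^2A_0-2A_1\mathrm{Re}\,\omega+A_2=y$. Hence $\Gamma^{\rm opt}=A_0/A_1$, that is,

$$\Gamma^{\rm opt}(u)=\frac1{c_1}-\frac{y|\omega|^2}{c_1u}\int\frac{s-c_1}{|\omega-s|^2}\,dF_0(s).\tag{12}$$

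Let $H_0,\omega_0$ correspond to the unit mass at $c_1$. The corresponding sample law has support $[e_-,e_+]$, where $e_\pm=c_1(1\pm\sqrt y)^2$. For $u$ in this segment,

$$H_0(w)-u=\frac{(w-\omega_0)(w-\overline\omega_0)}{w-c_1},\qquad|\omega_0|^2=c_1u.\tag{13}$$

Move masses $p_j$, of sum $p$, from $c_1$ to points $s_j\in(c_1,c_2]$. Let $0<\tau<1$ and $u\in[e_-+\tau,e_+-\tau]$, so that $b_0=\mathrm{Im}\,\omega_0(u)\gtrsim\sqrt\tau$. In the disc $|w-\omega_0|\le b_0/2$ we have $|H-H_0|\lesssim p/b_0$ and $|H_0(w)-u|\gtrsim b_0|w-\omega_0|$.

If $p\le c\tau^2$, Rouché's theorem gives a root of $H(w)=u$ within $O(p/\tau)$ of $\omega_0$ in this disc. The root is nonreal and satisfies $J=1$, so it equals $\omega(u)$. By (12) and (13),

$$F'(u)\gtrsim\sqrt\tau,\qquad\Gamma^{\rm opt}(u)=\frac1{c_1}+y\sum_j\frac{p_j}{u-\eta_j}+O(p^2\tau^{-3}),\tag{14}$$

where $\eta_j=H_0(s_j)$. The poles $\eta_j$ may be placed anywhere in $[H_0(c_2),\infty)$. In the critical case $H_0(c_2)=e_+$.

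Let $M=4k+3$. We choose such poles, and distinct zeros $x_j$, so that the function

$$B(u)=\prod_{j=1}^M\frac{u-x_j}{u-\eta_j}=1+\sum_j\frac{\gamma_j}{u-\eta_j}$$

has the following properties. First, $\sum|\gamma_j|\le1/\tau$. Second, the middle third of each gap between consecutive zeros lies in $[e_-+\tau,e_+-\tau]$ and has length at least $\tau$. Third, $|B|\ge\tau$ on these thirds.

In the strict case, space the zeros equally in a fixed inner segment of $(e_-,e_+)$, and the poles equally in a fixed admissible segment. The inequality $j!\,(M-j)!\ge(M/2e)^M$ gives the three properties with $\tau=e^{-Kk}$.

In the critical case, take $x_j=e_+-\lambda_j$ and $\eta_j=e_++\lambda_j$, where $\lambda_j=c_1\sqrt y\,e^{-j/m}$ and $m=\lceil\sqrt M\rceil$. The $j$th factor of $B(e_+-x)$ has modulus $\tanh(|\log(x/\lambda_j)|/2)$. So on the middle thirds

$$|B|\ge\prod_{l\ge1}\tanh^2(cl/m)\ge e^{-Km},$$

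by comparison with $\int_0^\infty\log\coth t\,dt<\infty$. Similarly, $|\gamma_j|=2\lambda_j\prod_{i\ne j}\coth(|i-j|/2m)\le e^{Km}$. Thus $\tau=e^{-K\sqrt k}$ is admissible.

Put $\varepsilon=\kappa\tau^6$ with a small constant $\kappa$. Define two spectra by the masses $p_j^\pm=\varepsilon\max(\pm\gamma_j,0)/y$. By (14), on the middle thirds,

$$|\Gamma_+^{\rm opt}-\Gamma_-^{\rm opt}+\varepsilon-\varepsilon B|\le K\varepsilon^2\tau^{-5}\le\varepsilon\tau/2.$$

Let $\Gamma_\pm$ have degree at most $k$. Then $\Gamma_+-\Gamma_-+\varepsilon$ changes sign at most $4k$ times, counting changes at poles. The sign of $B$ alternates over the $4k+2$ thirds. On one of them, therefore, $\Gamma_+-\Gamma_-+\varepsilon$ nowhere has the sign of $B$. On that third,

$$|\Gamma_+-\Gamma_+^{\rm opt}|+|\Gamma_--\Gamma_-^{\rm opt}|\ge\varepsilon\tau/2.$$

One of the two excess risks is thus at least $c\varepsilon^2\tau^{7/2}\gtrsim\tau^{16}$. □

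## Unimprovability among All Procedures with $k$ Inversions

In the regression problem that motivates [1, Chapter V], the required quantity is $\Sigma^{-1}\mathbf g$ for a known vector $\mathbf g$. Let $\mathbf g$ be uniform on the unit sphere and independent of the sample. The mean over $\mathbf g$ of $|\Gamma(C)\mathbf g-\Sigma^{-1}\mathbf g|^2$ is then the loss considered above.

A *$k$-step procedure* is given $\mathbf g$ and has access to the sample only through $k$ requests. In each request it names a vector $\mathbf v\in\mathbb R^n$ and receives, at its choice, either $C\mathbf v$ or $(C-zI)^{-1}\mathbf v$ for a chosen complex $z$ outside the spectrum. It then returns a vector $\widehat{\boldsymbol\beta}$. All choices may be arbitrary measurable functions of the earlier answers and of independent random variables. Arithmetic is exact.

**THEOREM 5.** *Let the eigenvalues of $\Sigma$ be nonrandom and its eigenvector matrix be Haar distributed. For fixed $k$, every sequence of $k$-step procedures satisfies*

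$$\liminf_{n\to\infty}\mathbf E\,|\widehat{\boldsymbol\beta}-\Sigma^{-1}\mathbf g|^2\ge R^{\rm opt}+D_{2k}(F_0),$$

*even if the eigenvalues of $\Sigma$ and $C$ are disclosed to it. In particular, the bound holds for some nonrandom sequence of matrices $\Sigma$ with these eigenvalues.*

*Proof.* We adapt to shifted inversions the reduction of adaptive algorithms to block Krylov methods in [16]; see also [8].

Write $\Sigma=O\Sigma_0O^T$ and $C=OT\Lambda T^TO^T$. Here $T\Lambda T^T$ is the spectral decomposition of a sample matrix for the nonrandom $\Sigma_0$, and $O$ is an independent Haar matrix. Put $V=OT$ and $S=T^T\Sigma_0^{-1}T$. Then

$$C=V\Lambda V^T,\qquad\Sigma^{-1}=VSV^T,$$

and $V$ is Haar distributed independently of $(\Lambda,S)$. Condition on $\Lambda$, $S$, $\mathbf g$ and the internal randomness of the procedure.

We reveal $V^T$ on a growing subspace $\mathcal W$, initially zero, by two operations.

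(i) For an already determined unit vector $\mathbf e\perp\mathcal W$, reveal $V^T\mathbf e$.

(ii) For an already determined unit vector $\mathbf e'\perp V^T\mathcal W$, reveal $V\mathbf e'$.

After either operation, $V$ is conditionally uniform among the orthogonal matrices with the revealed values. So the result of (i) may be generated as the normalized projection onto $(V^T\mathcal W)^\perp$ of a fresh standard normal vector.

The vector $\mathbf g$, each requested vector, and the output need at most one operation (i) each. Call the corresponding independent normal vectors $\boldsymbol\xi_0,\ldots,\boldsymbol\xi_{k+1}$. Once $V^T\mathbf v$ is known, so is $(\Lambda-zI)^{-1}V^T\mathbf v$, and at most two operations (ii) determine the real and imaginary parts of the answer. Products are treated in the same way.

By induction, after $j$ requests every vector of $V^T\mathcal W$ has the form $Q(\Lambda)^{-1}\sum_iP_i(\Lambda)\boldsymbol\xi_i$, with real polynomials of degree at most $2j$. Here $Q(u)$ is the product of the factors $|u-z|^2$ over the shifts used. Since $V^T\mathbf g=\boldsymbol\xi_0/|\boldsymbol\xi_0|$, the loss equals

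$$|\boldsymbol\xi_0|^{-2}\Big|S\boldsymbol\xi_0-\sum_{i=0}^{k+1}r_i^{(n)}(\Lambda)\boldsymbol\xi_i\Big|^2,\tag{15}$$

where the $r_i^{(n)}=P_i/Q$ are random and have degree at most $2k$.

By Lemma 1 and the concentration of Gaussian quadratic forms, almost surely

$$n^{-1}\boldsymbol\xi_i^T\psi(\Lambda)\boldsymbol\xi_j\to\delta_{ij}\int\psi\,dF,\qquad n^{-1}\boldsymbol\xi_i^T\psi(\Lambda)S\boldsymbol\xi_0\to\delta_{i0}\int\psi\,\Gamma^{\rm opt}dF.$$

Since $\|S\|\le1/c_1$, we also have, for $0\le\chi\le1$,

$$\liminf n^{-1}\boldsymbol\xi_0^TS\chi(\Lambda)S\boldsymbol\xi_0\ge\int s^{-2}dF_0-c_1^{-2}\int(1-\chi)\,dF.$$

By separability, these relations hold simultaneously for all continuous $\psi,\chi$, and also along uniformly convergent sequences of such functions. Fix an outcome for which they hold, and a subsequence realizing the lower limit of (15).

Write the vector $(r_i^{(n)})$ as $\gamma_n\mathbf P_n/Q_n$, where $\gamma_n\ge0$ and the coefficient arrays of $\mathbf P_n$ and $Q_n$ have norm one. Along a further subsequence, $\mathbf P_n\to\mathbf P\ne0$, $Q_n\to Q\ne0$ and $\gamma_n\to\gamma\in[0,\infty]$. Take a continuous $0\le\chi\le1$ that vanishes near the zeros of $Q$ and has $\int\chi\,dF>0$. Inserting the weights $\chi(\Lambda)$ in the squared norm can only decrease (15).

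If $\gamma=\infty$, the weighted expression tends to infinity. Otherwise put $(r_i)=\gamma\mathbf P/Q$. The lower limit is then at least

$$\int s^{-2}dF_0-c_1^{-2}\int(1-\chi)\,dF+\int\chi\Big(\sum_ir_i^2-2r_0\Gamma^{\rm opt}\Big)dF.$$

Let $\chi$ increase to 1 off the zeros of $Q$. As $F$ has no atoms, we obtain at least $R^{\rm opt}+D(r_0)\ge R^{\rm opt}+D_{2k}(F_0)$. Fatou's lemma completes the proof. □

**THEOREM 6.** *For each $k$ there is a $k$-step procedure, depending only on $k,y,c_1,c_2$, such that for every sequence of populations satisfying A–C,*

$$\limsup_{n\to\infty}\mathbf E\,|\widehat{\boldsymbol\beta}-\Sigma^{-1}\mathbf g|^2\le R^{\rm opt}+Kk^{-3}.$$

*Proof.* One request gives $\mathbf x=(zI-C)^{-1}\mathbf g$. For fixed nonreal $z$ we have $\mathbf g^T\mathbf x\to g(z)$ and $\mathbf x^T\mathbf x\to-g'(z)$ in probability. By statement 2 of Lemma 1, this yields consistent estimators of $\omega(z)$ and $\omega'(z)$.

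Carry out the bisection with these estimators and the threshold $\delta$. Form (5) from the same estimators, and apply the resulting function of $C$ to $\mathbf g$. If more than $k$ requests would be needed, return zero. Finally, project the result onto the ball of radius $1/c_1$. This does not increase the loss and makes it bounded.

Only finitely many segments can be reached in $k$ steps. With probability tending to one, the estimates of $|\omega'(z_\Delta)|$ on all of them are correct within a factor of two. The decisions are then among those allowed in Theorem 1.

With $m$ final segments, the bisection uses $2m-1$ requests. Applying (5) takes at most $5m$ inversions, one for each conjugate pair of poles and one at zero, and at most $10m$ products. So $\delta=K/k$ keeps the total within $k$ for large $k$. For the remaining $k$ the assertion is trivial.

For each of the finitely many possible partitions, the estimated function converges to the corresponding $\Gamma_\delta$ uniformly near $U$, in probability. Its loss therefore tends in probability to $R^{\rm opt}+D(\Gamma_\delta)$. Theorem 1 and the boundedness of the loss give the result. □

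**Example.** For comparison, we check by a classical Bernstein-type argument that the ridge parameters $t\ge0$ of [1] cannot give the cubic rate. Let $y=5/9$, and let $F_0$ have masses $0.9$ at 1 and $0.1$ at 3. Then

$$H(2+\zeta)=\frac83-\frac{\zeta^3}{1-\zeta^2}.$$

For $x=u-8/3$ in a small segment $|x|\le x_0\le1/2$, this gives

$$F'(u)\asymp|x|^{1/3},\qquad\Gamma^{\rm opt}(u)=\mathrm{const}-\tfrac14\,\mathrm{sign}(x)|x|^{1/3}+O(|x|^{2/3}).$$

Substitute $x=x_0\sin t$, and let $\psi_m(t)=\cos t\,\sin(3mt)\,\Phi_m(t)$, where $\Phi_m$ is the Fejér kernel. On $[-\pi,\pi]$, the function $\psi_m$ is orthogonal to every polynomial $P$ in $x$ of degree at most $m$. Rescale $t$ by $m$ and use the sine transform of $t^{1/3}$. This shows that $m^{1/3}\int\Gamma^{\rm opt}\psi_m\,dt$ tends to a nonzero multiple of $\int_{-1}^1(1-|s|)(3+s)^{-4/3}ds$. Since $\int\Phi_m^2|\sin t|^{-1/3}dt\lesssim m^{4/3}$, the Cauchy–Schwarz inequality gives $D(P)\gtrsim m^{-2}$.

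Now let $\Gamma=P/Q$ have degree at most $k$, with all zeros of $Q$ in $(-\infty,0]$, and suppose $D(\Gamma)\le1$. Normalize $Q(8/3)=1$. Then $2^{-k}\le|Q|\le2^k$ in the complex disc $|x|\le1$. The polynomial $P$ has $L^2$ norm $O(2^k)$ on a fixed segment, so $|\Gamma|\le K^k$ in the disc. The Taylor polynomial of $\Gamma$ of degree $m$ therefore has error at most $K^k2^{-m}$ for $|x|\le x_0$. The preceding argument used only this segment. Taking $m$ to be a large multiple of $k$, we get $D(\Gamma)\gtrsim k^{-2}$.

If a procedure uses only products and shifts $z\le0$, the limit denominator in the proof of Theorem 5 has all its zeros in $(-\infty,0]$. Its excess risk in that setting is thus at least $ck^{-2}$ for this spectrum.

**Corollary.** Under A–C, let $k(\varepsilon)$ be the least number of steps with which procedures knowing $F_0$ can guarantee a limit risk of at most $R^{\rm opt}+\varepsilon$ for all populations with spectrum in $[c_1,c_2]$. By Theorems 1–5 and Remark 1, as $\varepsilon\to+0$,

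$$k(\varepsilon)\asymp\begin{cases}\log(1/\varepsilon),&c_2/c_1<1+\sqrt y,\\ \log^2(1/\varepsilon),&c_2/c_1=1+\sqrt y,\\ \varepsilon^{-1/3},&c_2/c_1>1+\sqrt y.\end{cases}$$

In the last case the procedure of Theorem 6, which does not know $F_0$, is unimprovable in order.
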